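# How many outliers can a Breusch-Pagan test withstand? The minimax trade-off between robustness and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust versions of the Breusch-Pagan test are usually assessed through influence functions, which do not say how much power must be given up for protection against a given number of outliers. We answer this question. There are $n$ observations and $r$ variables in the scedastic function, and $k$ responses may be replaced by arbitrary values after the sample has been drawn. The smallest detectable mean absolute deviation of the log-variances is of order
$$\frac{r^{1/4}}{\sqrt n}+\Big(\frac kn\Big)^{1/2}\Big(\frac rn\Big)^{1/4}+\frac kn ,$$
with no logarithmic factors. This holds for all fixed designs satisfying mild leverage conditions and a bound on the number of regressors in the mean. The rate is attained by a test whose level is guaranteed in finite samples, for every design and every continuous error distribution. Under normality, the full efficiency of the classical test is compatible with $k$ outliers if and only if $k=o(\sqrt n)$, whether $r$ is fixed or grows. Quadratic forms in a bounded score, such as the $\beta$-score, can miss both limits by a power of $n$.

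**JEL CLASSIFICATION**: C12, C14, C21.

## 1 Introduction

The standard tool for detecting heteroscedasticity in a linear regression is the Lagrange multipliers (LM) test of Breusch and Pagan (1979) and Godfrey (1978). Koenker (1981) freed it from the normality assumption. The version of White (1980) uses all squares and cross-products of the regressors, so its number $r$ of degrees of freedom is often large. A few outliers can decide the outcome of any of these tests. Remedies have been proposed by Bickel (1978), Carroll and Ruppert (1981), Berenguer-Rico and Wilms (2021) and El-Kotory and Ebrahim (2026), among others. Martín (2023) derived the $\beta$-score LM tests from the density power divergence, with a tuning parameter that exchanges Pitman efficiency for a bounded influence function. A revised version (Martín, 2026) adds a test that is asymptotically valid for any error distribution.

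The theory behind bounded-influence tests (Heritier and Ronchetti, 1994; Rieder, 1994) keeps $r$ fixed and the contamination infinitesimal. It does not tell us what the best test can achieve for given $n$, $r$ and number $k$ of outliers. Nor does it cover observations singled out after looking at the data. In the housing example of Martín (2023), deleting the three largest of 88 residuals moves the p-value of the classical test with White's design from $7\times10^{-12}$ to $0.17$. We therefore use the replacement model of Donoho and Huber (1983), in which any $k$ responses may be altered.

We determine the optimal trade-off in this model.

1. The minimax detection rate is the one displayed in the abstract (Theorems 2 and 3). The lower bound holds for normal errors with known nuisance parameters, while the optimal test is valid for every continuous error distribution. Protection against non-normality therefore adds nothing to the rate imposed by outliers.
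2. If $k=o(\sqrt n)$, there is a robust test that asymptotically takes the same decision as the classical test computed from the true errors. Otherwise there is none (Theorem 5).
3. Bounding the influence function is not enough. For groupwise heteroscedasticity with $r\le n^{2/3}$, a quadratic form in a bounded score loses the classical detection rate once $k\gg\sqrt n/r^{1/4}$ (Proposition 6).

Rates of this form are known in other problems. Acharya et al. (2021) found the optimal rate for robust testing of a discrete distribution, and our lower bound uses their idea of coupling in Hamming distance. Narayanan (2022) and Canonne et al. (2023) obtained, up to logarithmic factors, the rate for robust testing of the mean of isotropic Gaussian vectors. Li and Neykov (2026) consider constrained means. Kania et al. (2025), following work of Ingster, found three analogous regimes for tolerant testing in the sequence model, and showed that the chi-square statistic is suboptimal there. Estimation with contaminated responses is studied by Diakonikolas et al. (2026).

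Those tests rely on the data being split into disjoint cells or coordinates, or being isotropic Gaussian vectors. A fixed regression design has neither structure. Our main tool, Theorem 1, attaches to an arbitrary design a statistic on which every observation has a bounded effect, and whose mean responds to every alternative at the optimal rate.

The paper proceeds as follows. Section 2 gives the model, and Section 3 the general construction and the lower bound. The optimal test is derived in Section 4, and full efficiency is studied in Section 5. Section 6 treats an example and Section 7 concludes. The longer proofs are in the Appendices.

## 2 Basic model and testing specifications

**Definition 1.** The contaminated heteroscedastic linear model has uncontaminated responses
$$Y_i^\circ=\boldsymbol x_i^T\boldsymbol\beta+\sigma_i\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent with a common continuous distribution function $F$, and $F(0)=1/2$. The observed vector $Y$ differs from $Y^\circ$ in at most $k<n/2$ coordinates. Their positions and values may depend on $Y^\circ$ in any way.

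The null hypothesis is $H_0:\sigma_1=\dots=\sigma_n$. A test has *level $\alpha$ under $k$ outliers* if its rejection probability under $H_0$ is at most $\alpha$ for every such contamination.

The regressors are fixed. Let $\mathcal X\subset\mathbb R^n$ be their column space, which has dimension $d=p+1$ and contains $\boldsymbol 1_n$. Let $\mathcal Z$ be the space of dimension $q=r+1\ge2$ spanned by $\boldsymbol 1_n$ and the scedastic variables $\boldsymbol z_i\in\mathbb R^r$. We write $H$ for the orthogonal projection on $\mathcal Z\cap\boldsymbol 1_n^\perp$, and $h_{\max}=\max_iH_{ii}+1/n$ for the largest leverage of $\mathcal Z$.

As in the classical test, the scedastic function is left unspecified.

**Definition 2.** For $\kappa\ge2$, $\mathcal H_\kappa$ is the set of vectors $\ell=(\log\sigma_i^2)_{i\le n}$ with $\max_i\ell_i-\min_i\ell_i\le\kappa$ for which some $\eta\in\mathcal Z$ satisfies
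$$\eta_i-\eta_j\le\ell_i-\ell_j\le\kappa(\eta_i-\eta_j)\qquad\text{whenever }\eta_i\ge\eta_j .$$
The amount of heteroscedasticity is $\Delta(\ell)=\min_c\frac1n\sum_i|\ell_i-c|$. Its maximum over $\mathcal H_\kappa$ is denoted by $\Delta_{\max}$.

Subject to the bound on the range, this class contains $\sigma_i^2=\sigma^2h(\boldsymbol z_i^T\boldsymbol\alpha)$ for every monotone $h$ such that $|(\log h)'|$ varies by a factor of at most $\kappa$. In particular it covers the additive and multiplicative models. The rate of interest is
$$\delta(n,r,k)=\frac{r^{1/4}}{\sqrt n}+\Big(\frac kn\Big)^{1/2}\Big(\frac rn\Big)^{1/4}+\frac kn .\tag{1}$$
Its first term is the usual rate of a chi-square test on clean data (Ingster and Suslina, 2003).

We put $D=d\log n$. Scalar functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. The standard inequalities used by name can be found in Boucheron et al. (2013).

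## 3 Main theoretical results

We begin with a general model for independent, non-identically distributed scores. For $\theta\in[-\frac12,\frac12]^n$, let $P_\theta$ be the law under which $v_1,\dots,v_n$ are independent and $v_i$ has density $(1+\theta_iv)/2$ on $[-1,1]$. Put
$$\rho(x)=\sqrt{1+x^2},\qquad\varphi=\rho',\qquad\lambda=\sqrt{q/n}.$$
Given scales $s_i\ge\lambda$, define
$$G_1(v)=\frac1\lambda\log\int_{\mathcal Z}\exp\Big\{\lambda\sum_i\big[v_i\varphi(u_i/s_i)-s_i\rho(u_i/s_i)\big]\Big\}\,du,$$
$$G_2(v)=\max_{u\in\mathcal Z}\sum_i\big[v_i\varphi(u_i)-u_i^2\big].$$
Let $\Pi_v$ be the probability on $\mathcal Z$ with density proportional to the integrand in $G_1$. We take the scales to solve
$$s_i=\lambda+4\,\mathrm E[u_i\varphi(u_i/s_i)],\quad i=1,\dots,n,\qquad\text{where }v\sim P_0,\ u\mid v\sim\Pi_v .\tag{2}$$
These equations involve only the design. Finally, let
$$G=\tfrac12(G_1+G_2),\qquad\Gamma(\theta)=\mathrm E_\theta G(v)-\mathrm E_0G(v).$$

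**Theorem 1.** *System (2) has a solution. For any solution, $\Gamma$ is affine in each coordinate, $\Gamma(0)=0$, and*
$$|\Gamma(\theta)-\Gamma(\theta')|\le\|\theta-\theta'\|_1 .\tag{3}$$
*If $w\in\mathcal Z$ and each $w_i$ lies between $0$ and $\theta_i$, then, with absolute constants,*
$$\Gamma(\theta)\ge c\,\frac{\|w\|_1^2}{\sqrt{nq}+\|w\|_1}+c\|w\|^2-C\sqrt{h_{\max}}\,\|\theta\|^2 .\tag{4}$$

The proof is in Appendix A. The function $G_1$ is an exponential average over alternatives, in the spirit of Andrews and Ploberger (1994), with a bounded contribution from each individual. Equations (2) cap each contribution at its own typical size. Capping at the largest size found in the sample would lose a logarithmic factor.

The second result limits what any test can do. It assumes
$$\sum_i\sqrt{H_{ii}}\ge c_0\sqrt{nr},\tag{5}$$
which holds, for instance, if the median of the $H_{ii}$ is at least a fixed fraction of their mean.

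**Theorem 2.** *Assume (5) and let $\gamma\in(0,1)$. There is $c=c(c_0,\gamma)>0$ with the following property. Suppose that a test, possibly randomized, has level $\alpha$ under $k$ outliers when $Y^\circ\sim\mathcal N(0,I_n)$. Then its power on uncontaminated normal data with $\boldsymbol\beta=0$ is at most $\alpha+\gamma$ at some $\ell\in\mathcal H_\kappa$ with*
$$\Delta(\ell)\ge\min\{c\,\delta(n,r,k),\ \Delta_{\max}\}.$$

The proof is in Appendix B.

## 4 Derivation of the minimax Breusch-Pagan test

Let $\chi(y)=\frac12-e^{-y^2/2}$, an affine function of the Gaussian density power weight. If a residual vector $y$ has fewer than $n/2$ zeros, then $\sum_i\chi(y_i/s)=0$ has a unique solution $s=\hat s>0$, and we put $\boldsymbol v(y)=\chi(y/\hat s)$.

The regression coefficients are eliminated by minimizing over a confidence set, as in Berger and Boos (1994). The set is built from residual signs, as in Rousseeuw and Hubert (1999) and Coudin and Dufour (2009). For $w\in\mathbb R^n$, obtain $[w]$ by truncating each coordinate to $[-1,1]$ and rounding it towards zero to a multiple of $1/n$. Let $\mathcal A=\{[w]:w\in\mathcal X\}$, a finite set. Let $t_\alpha$ be the $(1-\alpha/4)$-quantile of $\max_{a\in\mathcal A}|\sum_ia_i\varsigma_i|$, for independent random signs $\varsigma_i$.

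**Definition 3.** Let $\mathcal C(Y)$ be the set of $\mu\in\mathcal X$ such that $Y-\mu$ has fewer than $n/2$ zeros and
$$\Big|\sum_ia_i\operatorname{sgn}(Y_i-\mu_i)\Big|\le\min\Big\{t_\alpha,\ \|a\|\sqrt{2\log(8|\mathcal A|/\alpha)}\Big\}+2k\qquad\text{for all }a\in\mathcal A.\tag{6}$$
With $\inf\emptyset=\infty$, the minimax Breusch-Pagan test rejects $H_0$ when
$$T_n=\inf_{\mu\in\mathcal C(Y)}\Gamma\big(\boldsymbol v(Y-\mu)\big)>2k+\sqrt{2n\log(6/\alpha)} .\tag{7}$$

The test is invariant under $Y\mapsto cY+\mu$ for $c>0$ and $\mu\in\mathcal X$. It uses neither $F$, nor $\kappa$, nor the scedastic function.

**Theorem 3.** *(a) For every $n$, every design and every continuous $F$, test (7) has level $\alpha$ under $k$ outliers.*

*(b) Suppose that $|F(x)-\frac12|\ge c_F\min(|x|,1)$ for all $x$ and some $c_F>0$. Put*
$$N=\begin{cases}\min\{\sqrt{nd},\sqrt{D(r+D)}\}&\text{if $F$ is symmetric,}\\ \sqrt{nd}&\text{otherwise.}\end{cases}$$
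*For each $\gamma>0$ there are $c,C$, depending only on $(\alpha,\gamma,\kappa,F)$, such that the following holds when $h_{\max}\le c$. Under any $k$ outliers, the test has power at least $1-\gamma$ at every $\ell\in\mathcal H_\kappa$ with*
$$\Delta(\ell)\ge C\,\delta(n,r,k+N).$$

The proof is in Appendix C. The condition on $F$ holds whenever $F'(0)>0$, and no moments are required. The design condition of Martín (2023) implies $h_{\max}\to0$.

For $\alpha+2\gamma<1$, define the minimax separation $\Delta^*$ as the infimum of those $\Delta$ for which some test of level $\alpha$ under $k$ outliers has power at least $1-\gamma$ at all $\ell\in\mathcal H_\kappa$ with $\Delta(\ell)>\Delta$. Power is computed under normal errors and any $k$ outliers. Theorems 2 and 3 give the following.

**Corollary 4.** *If (5) holds, $h_{\max}\le c$ and $N=O(k+\sqrt n)$, then*
$$\Delta^*\asymp\min\{\delta(n,r,k),\Delta_{\max}\}.$$
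*The order is the same whether the level is required only for normal errors or for all continuous $F$.*

**Remark 1.** For fixed $p$, the condition on $N$ holds for all $r$, $k$ and $F$. For symmetric $F$, it holds in the case $\mathcal Z=\mathcal X$ if $p\log n=O(k+\sqrt n)$, and for White's design if $p^3\log n=O(k^2+n)$.

**Remark 2.** It is not necessary to choose $k$ in advance, because the rejection regions (7) decrease with $k$. Under homoscedasticity, the smallest $k$ at which $H_0$ is accepted is a $1-\alpha$ lower confidence bound for the number of outliers. It measures how many outliers are needed to explain the apparent heteroscedasticity.

## 5 Efficiency analysis

By (1), the rate is unaffected by $O(\sqrt n)$ outliers. We now ask when not even a constant factor is lost. The errors are standard normal in this section. The benchmark is the classical test computed from the true, uncontaminated, standardized errors, which rejects when
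$$R_n^\circ=\tfrac12\|H(\epsilon^2-\boldsymbol 1_n)\|^2>\chi^2_{r,\alpha}.\tag{8}$$
We assume that the normalized leverages $nH_{ii}/r$ are uniformly integrable, in the sense that
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Omega_n(L)=0,\qquad\Omega_n(L)=\frac1r\sum_iH_{ii}\min\Big\{1,\frac{nH_{ii}}{L^2r}\Big\}.\tag{9}$$
This holds, for example, if $h_{\max}=O(r/n)$.

**Theorem 5.** *Assume (9) and $D(r+D)=o(n)$, with $r$ fixed or growing. The following are equivalent.*

*(i) $k_n=o(\sqrt n)$.*

*(ii) There are tests, of level $\alpha$ under $k_n$ outliers for normal errors and all $(\boldsymbol\beta,\sigma)$, whose decision on uncontaminated data agrees with (8) with probability tending to one under $H_0$.*

*Under (i), the tests can be chosen so that agreement holds simultaneously for all contaminations by $k_n$ outliers.*

The proof is in Appendix D. The agreement extends to every sequence of contiguous alternatives. For fixed $r$ these include the Pitman alternatives, so the asymptotic relative efficiency is one. In that case the threshold $\sqrt n$ is the one familiar from shrinking neighbourhoods (Rieder, 1994). The new fact is that the threshold does not move as $r$ grows. For $r\to\infty$, the contiguous alternatives include the mixtures of Appendix B with $a$ any fixed multiple of $r^{-1/2}$, which lie at the classical detection rate.

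## 6 Example: groupwise heteroscedasticity

Consider an even number $r+1$ of groups of size $m$, with $\mathcal Z$ spanned by the group indicators. Then $H_{ii}=r/n$, so (5) and (9) hold. Take normal errors, with $\boldsymbol\beta=0$ and the null variance $\sigma^2=1$ known. For a bounded $\psi$ with $\mathrm E\psi(\epsilon_i)=0$ and $\mathrm E\psi^2(\epsilon_i)=1$, the score test-statistic is
$$R_\psi=\|H\psi(Y)\|^2 .$$
For $\beta>0$, the $\beta$-score corresponds to $\psi(y)\propto e^{-\beta y^2/2}(y^2-1)+\beta(\beta+1)^{-3/2}$.

**Proposition 6.** *Let $m\to\infty$, $k\le n/4$ and $M=\min(k^2/m,k)$, and suppose $M/\sqrt r\to\infty$. Use any critical values that give $R_\psi$ level $\alpha$ under $k$ outliers. Let $\ell_i=\Delta$ in half of the groups and $\ell_i=-\Delta$ in the others. If $n\Delta^2=o(M)$, the power on uncontaminated data tends to zero.*

**Proof.** If $\xi$ has independent, centred, uniformly bounded coordinates and $\theta$ is deterministic, a variance calculation gives
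$$\|H(\theta+\xi)\|^2=\|H\theta\|^2+\frac rn\sum_i\operatorname{Var}\xi_i+O_p(\sqrt r+\|H\theta\|).$$
Under $H_0$, replace $k$ responses, filling one group after another, by a value $y_0$ with $\psi(y_0)\ne0$. If group $j$ receives $k_j$ of them, then
$$\|H\theta\|^2=\psi^2(y_0)\Big(\sum_jk_j^2/m-k^2/n\Big)\ge\psi^2(y_0)M/4 .$$
The variance term is $r-kr/n=r-o(M)$. Hence the critical value is eventually at least $r+cM$.

Under the alternative, the first two moments of $\psi(Y_i)$ are smooth functions of $\ell_i$. So $\|H\theta\|^2=O(n\Delta^2)$ and, since the signs are balanced, the variance term is $r+O(r\Delta^2)$. Therefore $R_\psi=r+o_p(M)$. ∎

For $r\le n^{2/3}$, the proposition applies as soon as $k\gg\sqrt n/r^{1/4}$, although by Theorem 5 any $k=o(\sqrt n)$ can be handled at no cost. For $r\asymp k\asymp\sqrt n$, every such score test needs $\Delta$ of order $n^{-1/4}$, whereas test (7) needs only $n^{-3/8}$.

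## 7 Concluding remarks

The conflict between robustness and efficiency in testing for heteroscedasticity has three regimes. Below $\sqrt n$ outliers there is no conflict. Between $\sqrt n$ and $\sqrt{nr}$, the outliers can imitate heteroscedasticity in an unknown direction, although they are too few to imitate it in any given direction. This produces the middle term of (1). Beyond $\sqrt{nr}$, only the proportion of outliers matters.

Some questions remain. The critical value in (7) is explicit but conservative, and we do not know whether $T_n$ can be computed in polynomial time. We also do not know whether the term $N$ is necessary when there are many regressors in the mean, or what the rate is when the variance ratios are unbounded. Theorem 1 does not refer to variances, so it may be useful for other LM tests with many degrees of freedom.

# Appendices

## A Proof of Theorem 1

The following lemma is the basic property of the exponential mechanism of McSherry and Talwar (2007), read through Bayes' formula.

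**Lemma 7.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $v_i$ be a function of $\xi_i$ with $|v_i|\le B$. Given $\xi$, let $u$ have density proportional to $\exp\{\sum_iv_ig_i(u)\}$ with respect to a fixed finite measure, where $|g_i|\le\lambda$ and $B\lambda\le1$. Given $u$ and any collection of the other $\xi_j$, the law of $\xi_i$ has a density in $[e^{-4B\lambda},e^{4B\lambda}]$ with respect to its unconditional law. In particular, this density is within $CB\lambda$ of one.*

**Proof.** Given $u$ and all the other $\xi_j$, the density is proportional to $\exp\{v_ig_i(u)-\log Z(v)\}$, where $Z(v)$ is the normalizing constant. The exponent is $2\lambda$-Lipschitz in $v_i$, so its oscillation is at most $4B\lambda$. Averaging gives the claim for smaller collections. ∎

We use repeatedly that $|\varphi|$, $\varphi'$, $|\varphi''|$ and $|x\varphi'(x)|$ are at most one. We write $\tilde u_i=u_i/s_i$.

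*Step 1: the scales.* Let $s\in[\lambda,\infty)^n$, $v\sim P_0$ and $u\mid v\sim\Pi_v$. If the density of $\Pi_v$ is $e^{-U}$, integration by parts on $\mathcal Z$ gives $\mathrm E\langle u,\nabla U(u)\rangle=q$. By Lemma 7 and $\mathrm Ev_i=0$,
$$0\le\sum_i\mathrm E[u_i\varphi(\tilde u_i)]=\frac q\lambda+\sum_i\mathrm E[v_i\tilde u_i\varphi'(\tilde u_i)]\le Cn\lambda .$$
Each term on the left is nonnegative. Thus the right-hand side of (2) maps $[\lambda,\infty)^n$ continuously into the compact convex set $\{s:s_i\ge\lambda,\ \sum_is_i\le Cn\lambda\}$. Brouwer's theorem gives a solution.

At any solution, $\mathrm E[\tilde u_i\varphi(\tilde u_i)]\le1/4$. Since $x\varphi(x)>1/\sqrt2$ for $|x|>1$,
$$\sum_is_i\le C\sqrt{nq},\qquad P(|\tilde u_i|\le1)\ge\tfrac12\quad\text{for every }i.\tag{10}$$

*Step 2: a coupling.* For $|\vartheta|\le\frac12$ and $x\in[-1,1]$, let $\tau=\tau_\vartheta(x)\in[-1,1]$ solve $\tau-x=\vartheta(1-\tau^2)/2$. This is the quantile map from the uniform density to the density $(1+\vartheta v)/2$, and
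$$0\le\frac{\partial\tau}{\partial\vartheta}=\frac{1-\tau^2}{2(1+\vartheta\tau)}\le1 .$$
If $v\sim P_0$ and $v_i'=\tau_{\theta_i}(v_i)$, then $v'\sim P_\theta$, $|v_i'-v_i|\le|\theta_i|/2$ and $\mathrm Ev_i'=\theta_i/3$. Consequently
$$v_i'=v_i+\theta_i\frac{1-v_i^2}2+R_i,\qquad|R_i|\le\frac{\theta_i^2}2,\qquad\mathrm ER_i=0,\tag{11}$$
where $R_i$ is a function of $v_i$.

Both $G_1$ and $G_2$ are convex, with partial derivatives in $[-1,1]$. The coupling therefore gives (3). The density of $P_\theta$ is affine in each $\theta_i$, and hence so is $\Gamma$.

*Step 3: the mean of $G_1$.* Let $t\in(0,1]$, $\tilde w_i=tw_i/s_i$ and $m_i=\min(|\tilde w_i|,1)$. Translate $u$ by $tw$ in the integral defining $G_1(v')$, and apply Jensen's inequality with respect to $\Pi_v$. By (11),
$$\mathrm E[G_1(v')-G_1(v)]\ge\sum_i(A_{i1}+A_{i2}+A_{i3}+A_{i4}),$$
where
$$\begin{aligned}
A_{i1}&=\tfrac12\theta_i\,\mathrm E[(1-v_i^2)\varphi(\tilde u_i+\tilde w_i)],&A_{i2}&=\mathrm E[R_i\,\varphi(\tilde u_i+\tilde w_i)],\\
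A_{i3}&=\mathrm E[v_i\{\varphi(\tilde u_i+\tilde w_i)-\varphi(\tilde u_i)\}],&A_{i4}&=-s_i\,\mathrm E[\rho(\tilde u_i+\tilde w_i)-\rho(\tilde u_i)].
\end{aligned}$$
The pair $(v,u)$ has the same law as $(-v,-u)$. Hence
$$A_{i1}=\tfrac14\theta_i\,\mathrm E\big[(1-v_i^2)\{\varphi(\tilde u_i+\tilde w_i)-\varphi(\tilde u_i-\tilde w_i)\}\big]\ge c_1|\theta_i|m_i .$$
To see the inequality, note that the expression in braces has the sign of $\theta_i$, and has absolute value at least $2\varphi'(2)m_i$ when $|\tilde u_i|\le1$. Then use (10) and the bound $\mathrm E[1-v_i^2\mid u]\ge\frac23e^{-4}$ from Lemma 7.

Lemma 7 also gives $|A_{i2}|\le C\lambda\theta_i^2$. By symmetry, and by Lemma 7 in the first line,
$$|A_{i3}|=\tfrac12\big|\mathrm E[v_i\{\varphi(\tilde u_i+\tilde w_i)+\varphi(\tilde u_i-\tilde w_i)-2\varphi(\tilde u_i)\}]\big|\le C\lambda m_i^2,$$
$$|A_{i4}|=\tfrac12s_i\,\mathrm E[\rho(\tilde u_i+\tilde w_i)+\rho(\tilde u_i-\tilde w_i)-2\rho(\tilde u_i)]\le t|w_i|m_i .$$
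Since $\lambda\le s_i$, we have $\lambda m_i^2\le t|w_i|m_i$. Since $|w_i|\le|\theta_i|$, a small absolute constant $t$ gives
$$A_{i1}+A_{i3}+A_{i4}\ge\tfrac12c_1|w_i|m_i\ge\frac{c\,w_i^2}{s_i+|w_i|}.$$
By the Cauchy-Schwarz inequality and (10),
$$\mathrm E_\theta G_1-\mathrm E_0G_1\ge c\,\frac{\|w\|_1^2}{\sqrt{nq}+\|w\|_1}-C\lambda\|\theta\|^2 .\tag{12}$$

*Step 4: the mean of $G_2$.* The objective in $G_2$ has Hessian at most $-I$ in $u$, and its gradient in $u$ is 1-Lipschitz in $v$. Its maximizer $\hat u(v)$ is therefore unique and 1-Lipschitz. It is also odd, and $\nabla G_2=\varphi(\hat u)$.

Every $u\in\mathcal Z$ satisfies $u_i^2\le(H_{ii}+1/n)\|u\|^2$. The Poincaré inequality on $[-1,1]^n$ has constant $4/\pi^2<1/2$, so
$$\mathrm E_0\hat u_i^2\le\tfrac12(H_{ii}+1/n).\tag{13}$$
Evaluate the objective for $v'$ at the point $\hat u(v)+tw$. This bounds $\mathrm E[G_2(v')-G_2(v)]$ below by four terms for each $i$, as before. Now $(\hat u_i,tw_i)$ replaces $(\tilde u_i,\tilde w_i)$, and $A_{i4}=\mathrm E[\hat u_i^2-(\hat u_i+tw_i)^2]=-t^2w_i^2$.

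Symmetry gives $|A_{i3}|\le t^2w_i^2/2$. By (13), $\mathrm E[(1-v_i^2)1\{|\hat u_i|\le1\}]\ge\frac23-\frac12$, so $A_{i1}\ge ctw_i^2$. Finally,
$$|A_{i2}|=\big|\mathrm E[R_i\{\varphi(\hat u_i+tw_i)-\varphi(tw_i)\}]\big|\le\theta_i^2\sqrt{h_{\max}}.$$
For a small constant $t$ we obtain
$$\mathrm E_\theta G_2-\mathrm E_0G_2\ge c\|w\|^2-\sqrt{h_{\max}}\,\|\theta\|^2 .$$
Adding (12) and using $\lambda^2\le h_{\max}$ proves (4). ∎

## B Proof of Theorem 2

Let $P=\mathcal N(0,I_n)$, and let $Q$ be a mixture of alternatives. Suppose that $P$ and $Q$ can be coupled with expected Hamming distance at most $\gamma k$. Replace the null sample by its partner whenever they differ in at most $k$ coordinates. This is a legitimate contamination, so by Markov's inequality the power under $Q$ is at most $\alpha+\gamma$.

The inequality of Marton (1986) states that, for a product measure $P$, some coupling has expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$. Put $\nu=\max(1,k^2/n)$. Using Marton's inequality if $\nu>1$ and Pinsker's if $\nu=1$, we see that the power is at most $\alpha+\gamma$ whenever
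$$\mathrm{KL}(Q\|P)\le2\gamma^2\nu .\tag{14}$$

*Case $\nu>r$.* Here $\delta(n,r,k)\le3k/n$. The class $\mathcal H_\kappa$ is closed under adding constants and multiplying by numbers in $(0,1]$. Choose $\ell\in\mathcal H_\kappa$ with median zero and $\Delta(\ell)=\min(\gamma k/n,\Delta_{\max})$. The total variation distance between $\mathcal N(0,e^{\ell_i})$ and $\mathcal N(0,1)$ is at most $|\ell_i|$. Coupling coordinate by coordinate therefore gives expected distance at most $\gamma k$.

*Case $\nu\le r$.* Let $\zeta=\gamma^2/8$, $t=\zeta^2/4$ and $\Lambda=\sum_i\sqrt{H_{ii}}$. Let $a=c_1\sqrt{\nu/r}\le c_1$, with $c_1$ small in terms of $(c_0,\gamma)$. Draw $\theta\sim\mathcal N(0,aH)$, and consider the events
$$E_1=\{\|\theta\|_\infty\le\tfrac13\},\qquad E_2=\Big\{\sum_i\theta_i^4\le3a^2r/\zeta\Big\},\qquad E_3=\{\|\theta\|_1\ge t\sqrt a\,\Lambda\}.$$

The inequality of Khatri (1967) and Šidák (1967) states that, under a centred Gaussian law, a symmetric slab and a symmetric convex set are nonnegatively correlated. Since $\Pr(|\theta_i|>\frac13)\le243a^2H_{ii}\le\frac12$, it gives $\Pr(E_1)\ge e^{-486a^2r}$. It also gives $\mathrm E[\theta_i^4\mid E_1]\le3a^2H_{ii}^2$, and hence $\Pr(E_2^c\mid E_1)\le\zeta$.

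We bound $\Pr(E_3^c)$ in two ways. First, $\|\theta\|_1/\sqrt a$ is a $\sqrt n$-Lipschitz function of a standard normal vector, with mean $\sqrt{2/\pi}\,\Lambda$. Gaussian concentration and (5) give $\Pr(E_3^c)\le e^{-c_0^2r/8}$. Second, on $E_3^c$,
$$\sum_i\sqrt{H_{ii}}\;1\{|\theta_i|\le2t\sqrt{aH_{ii}}\}\ge\Lambda/2,$$
so Markov's inequality gives $\Pr(E_3^c)\le4t$. The geometric mean of these bounds is $\zeta e^{-c_0^2r/16}$. Hence $\Pr(E_3^c\mid E_1)\le\zeta$ for small $c_1$, and $E=E_1\cap E_2\cap E_3$ satisfies
$$\Pr(E)\ge(1-2\zeta)e^{-486a^2r}.$$

Let $Q$ be the mixture of the laws $\mathcal N(0,\operatorname{diag}(1+\theta_i))$, with $\theta$ conditioned on $E$. For $\theta,\theta'\in E$, the product of the two likelihood ratios has $P$-mean
$$\prod_i(1-\theta_i\theta_i')^{-1/2}\le\exp\Big\{\tfrac12\langle\theta,\theta'\rangle+\sum_i\theta_i^2\theta_i'^2\Big\}\le\exp\big\{\tfrac12\langle\theta,\theta'\rangle+3a^2r/\zeta\big\}.$$
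For unconditioned independent copies, $\mathrm Ee^{\langle\theta,\theta'\rangle/2}=(1-a^2/4)^{-r/2}\le e^{a^2r}$. Therefore
$$\mathrm{KL}(Q\|P)\le\log\mathrm E_P\Big(\frac{dQ}{dP}\Big)^2\le\frac{Ca^2r}\zeta+8\zeta ,$$
which gives (14) for small $c_1$.

On $E$, the vector $\ell=\log(1+\theta)$ belongs to $\mathcal H_2\subset\mathcal H_\kappa$, with $\eta=3\theta/4$. Since $\sum_i\theta_i=0$,
$$\Delta(\ell)\ge\frac{3\|\theta\|_1}{8n}\ge c\,\frac{(\nu r)^{1/4}}{\sqrt n}\ge\frac c3\,\delta(n,r,k).$$
At least one of these alternatives has power at most $\alpha+\gamma$. ∎

## C Proof of Theorem 3

By invariance we may take $\boldsymbol\beta=0$, and choose the unit of measurement so that $e_i=\sigma_i\epsilon_i$ satisfies $\sum_i\mathrm E\chi(e_i)=0$.

Because $\chi(y)$ increases with $|y|$, all coordinates of $\boldsymbol v(y)-\chi(y)$ have the same sign. Hence $\|\boldsymbol v(y)-\chi(y)\|_1=|\sum_i\chi(y_i)|$. The oscillation of $\chi$ is one, so (3) gives
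$$\big|\Gamma(\boldsymbol v(Y-\mu))-\Gamma(\chi(e-\mu))\big|\le\Big|\sum_i\chi(e_i-\mu_i)\Big|+2k .\tag{15}$$
Put $\theta_i=\mathrm E\chi(e_i)$. Since $\Gamma$ is affine in each coordinate, $\mathrm E\,\Gamma(\chi(e))=\Gamma(\theta)$. The inequalities of McDiarmid and Hoeffding give, for each sign,
$$P\big(\pm\{\Gamma(\chi(e))-\Gamma(\theta)\}>x\big)\le e^{-2x^2/n},\qquad P\Big(\Big|\sum_i\chi(e_i)\Big|>x\Big)\le2e^{-2x^2/n}.\tag{16}$$

*Proof of (a).* The signs of the $e_i$ are independent and symmetric. By Hoeffding's inequality and the definition of $t_\alpha$, with probability at least $1-\alpha/2$ we have $0\in\mathcal C(Y)$ for every contamination. Under $H_0$, $\theta=0$. Now apply (15) with $\mu=0$, and (16) with $x=\sqrt{n\log(6/\alpha)/2}$. ∎

Part (b) needs two lemmas. The vector $[w]$ is determined by the signs of $2n^2$ affine functions of $w\in\mathcal X$. Thus $|\mathcal A|\le(4n^2+1)^d$, and $\log|\mathcal A|\le CD$. We also use the Vapnik-Chervonenkis bound: for independent points and a class of sets of dimension $O(d)$, the largest deviation of a count from its mean has expectation at most $C\sqrt{nd}$. Each $[w]$ is an average of differences of indicators of half-spaces, so $t_\alpha\le C\sqrt{nd}$.

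**Lemma 8.** *Suppose that the distribution functions $F_i$ of the $e_i$ satisfy $|F_i(x)-\frac12|\ge c\min(|x|,1)$. Let $t=D/(D+k)$ and $\mathcal B=\{ta:a\in\mathcal A,\ \|ta\|^2\le CD\}$. If $C$ is large, the following holds with probability at least $1-\gamma/3$. For every contamination and every $\mu\in\mathcal C(Y)$,*
$$\sum_i\min(|\mu_i|,1)\le C(\sqrt{nd}+k),\qquad\min_{b\in\mathcal B}\sum_i\min(|\mu_i-b_i|,1)\le C(D+k).$$

**Proof.** The vector $\operatorname{sgn}\mu$ belongs to $\mathcal A$, so (6) gives $|\sum_i\operatorname{sgn}(\mu_i)\operatorname{sgn}(e_i-\mu_i)|\le t_\alpha+4k$. For fixed $\mu$, the mean of this sum is $-2\sum_i|F_i(\mu_i)-\frac12|$. Its terms are signed sums of four indicators of intersections of two half-spaces in $(\boldsymbol x_i,e_i)$. The Vapnik-Chervonenkis bound proves the first claim.

For the second, let $a=[\mu/t]$ and $a'=[\mu]$. Since $a_i'$ lies between $0$ and $\mu_i$,
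$$-\sum_ia_i\operatorname{sgn}(e_i-\mu_i)\ge-\sum_ia_i\operatorname{sgn}(e_i-a_i')\ge2c\sum_i|a_ia_i'|-C\|a\|\sqrt D .$$
The last inequality holds for all such pairs at once, with the required probability, by Hoeffding's inequality and a union bound over $\mathcal A^2$. Combining it with (6),
$$S:=\sum_i|a_i|\min(|\mu_i|,1)\le C(\|a\|\sqrt D+k+1).$$
Also $t\|a\|^2\le S$. It follows that $S\le C(D/t+k+1)\le C(D+k)$ and $\|ta\|^2\le tS\le CD$.

Finally, $|\mu_i-ta_i|\le1/n$ if $|\mu_i|<t$, and $|a_i|=1$ otherwise. Hence $\sum_i\min(|\mu_i-ta_i|,1)\le S+1$. ∎

**Lemma 9.** *In the setting of Lemma 7, let $|\omega_i(u)|\le1$, $|f_i(\xi_i,x)|\le|x|$ and $|\mathrm Ef_i(\xi_i,x)|\le x^2$. Then*
$$\mathrm E\max_{b\in\mathcal B}\Big|\sum_i\omega_i(u)f_i(\xi_i,b_i)\Big|\le C(D+B\lambda\sqrt{nD}).$$
*For constant weights $\omega_i$, the bound is $CD$.*

**Proof.** Condition on $u$ and reveal the $\xi_i$ in order. By Lemma 7, the conditional mean of the $i$-th term is at most $b_i^2+CB\lambda|b_i|$ in absolute value. These bounds add up to at most $C(D+B\lambda\sqrt{nD})$. What remains is a martingale with increments bounded by $2|b_i|$. By Azuma's inequality, its expected maximum absolute value over $\mathcal B$ is at most $C\sqrt{D\log(2|\mathcal B|)}\le CD$. For constant weights, take $\lambda=0$. ∎

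*Proof of (b).* We first bound the signal. We have $\theta_i=g(\ell_i)$, where $g(x)=\mathrm E\chi(e^{x/2}\epsilon_1)$ has a continuous positive derivative and a unique zero $x_0$. Since $\sum_i\theta_i=0$, the point $x_0$ lies between $\min_i\ell_i$ and $\max_i\ell_i$. So every $\ell_i$ lies in $[x_0-\kappa,x_0+\kappa]$, and Lemma 8 applies. On this interval $0<g_1\le g'\le g_2$, with $g_1,g_2$ depending only on $(F,\kappa)$.

Interpolate the points $(\eta_i,\ell_i)$ linearly, and let $\eta_0$ be the point mapped to $x_0$. The vector $w=g_1(\eta-\eta_0\boldsymbol 1_n)$ belongs to $\mathcal Z$, and each $w_i$ lies between $0$ and $\theta_i$. Moreover $|\theta_i|\le(\kappa g_2/g_1)|w_i|$ and $\|w\|_1\ge g_1n\Delta/\kappa$, where $\Delta=\Delta(\ell)$. For small $h_{\max}$, Theorem 1 gives
$$\Gamma(\theta)\ge c\,\frac{(n\Delta)^2}{\sqrt{nr}+n\Delta}+c\|\theta\|^2 .\tag{17}$$

Next we bound the effect of $\mu$. Note that $|\chi(y)-\chi(y')|\le\min(|y-y'|,1)$. By (3), (15), (16) and the first claim of Lemma 8, with probability at least $1-\gamma$,
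$$T_n\ge\Gamma(\theta)-C(k+\sqrt{nd}).\tag{18}$$

Suppose now that $F$ is symmetric. By the second claim of Lemma 8, we may replace $e-\mu$ in (15) by $e-b$, for some $b\in\mathcal B$, at a cost of $C(D+k)$. Since $\chi$ is even and $|\chi''|\le1$, we have $|\mathrm E\chi(e_i-x)-\mathrm E\chi(e_i)|\le x^2$. Lemma 9 then gives
$$\mathrm E\max_{b\in\mathcal B}\Big|\sum_i\{\chi(e_i-b_i)-\chi(e_i)\}\Big|\le CD .$$

Let $U_i$ be uniform on $[-1,1]$, independent of each other and of the data. Put $\xi_i=(e_i,U_i)$, $V_i(x)=\tau_{\chi(e_i-x)}(U_i)$ and $f_i(\xi_i,x)=V_i(0)-V_i(x)$. By Step 2 of Appendix A, the $f_i$ satisfy the conditions of Lemma 9, and $V=(V_i(0))_i$ has law $P_\theta$. Convexity of $G$ gives
$$\Gamma(\chi(e))-\Gamma(\chi(e-b))\le\mathrm E\Big[\sum_i\partial_iG(V)f_i(\xi_i,b_i)\,\Big|\,e\Big].$$

We bound the expected maximum over $b$ separately for $G_1$ and $G_2$. Since $\partial_iG_1(V)$ is the mean of $\varphi(u_i/s_i)$ under $\Pi_V$, Lemma 9 bounds the first part by $C(D+\sqrt{qD})$. By the Cauchy-Schwarz inequality, the second is at most $C\sqrt D\,\mathrm E\|\hat u(V)\|$. By (13), the coupling and the Lipschitz property of $\hat u$, we have $\mathrm E\|\hat u(V)\|\le\sqrt q+\|\theta\|$. Markov's inequality now shows that, with probability at least $1-\gamma$,
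$$T_n\ge\Gamma(\theta)-C\big(k+\sqrt n+D+\sqrt{rD}+\|\theta\|\sqrt D\big).\tag{19}$$

The last term of (19) is absorbed by the term $c\|\theta\|^2$ in (17), at a further cost of $CD$. So (17), with (18) or (19), gives
$$T_n\ge c\,\frac{(n\Delta)^2}{\sqrt{nr}+n\Delta}-CK,\qquad K=k+N+\sqrt n .$$
This exceeds the critical value in (7) once $n\Delta\ge C(K^{1/2}(nr)^{1/4}+K)$, which holds when $\Delta\ge C\delta(n,r,k+N)$. ∎

## D Proof of Theorem 5

Take $\boldsymbol\beta=0$ and $\sigma=1$. Put $v^\circ=(\epsilon^2-\boldsymbol 1_n)/\sqrt2$ and $Q(v)=(\|Hv\|^2-r)/\sqrt{2r}$, so that $Q(v^\circ)$ is the standardized version of $R_n^\circ$.

Since $r=o(n)$, for each $L$ we eventually have $\sum_iH_{ii}^2\le r\,\Omega_n(L)$. Hence $\sum_iH_{ii}^2=o(r)$, and the diagonal part of $Q(v^\circ)$ is negligible. The off-diagonal part is a multilinear form whose variance tends to one and whose influences are at most $2H_{ii}/r$, which tends to zero uniformly. For such forms, replacing standardized variables with bounded third moments by standard normal ones changes the distribution function by $o(1)$, uniformly (Mossel et al., 2010, Theorem 2.1). Thus the Lévy distance between the laws of $Q(v^\circ)$ and $(\chi_r^2-r)/\sqrt{2r}$ tends to zero. In particular, (8) has limiting size $\alpha$.

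**(ii) implies (i).** Suppose that $k\ge c\sqrt n$ along a subsequence, and fix a small $\gamma>0$. By (ii), there are compact sets $A$ with $P(A)\to\alpha$ on which the test rejects with probability above $1-\gamma$. Let $d_A$ be the Hamming distance to $A$. Any sample with $d_A\le k$ can be moved into $A$, so $P(d_A\le k)\le\alpha/(1-\gamma)$.

Let $f=\min(d_A,k)$. Changing one coordinate lowers $f$ by at most one, and can do so only when $1\le d_A\le k$. The Efron-Stein inequality gives
$$k^2P(A)P(d_A>k)\le\operatorname{Var}f\le nP(1\le d_A\le k).$$
In the limit, $c^2\alpha\{1-\alpha/(1-\gamma)\}\le\alpha\gamma/(1-\gamma)$. This is false for small $\gamma$.

**(i) implies (ii).** Fix $\gamma\in(0,\alpha)$. Choose a smooth even $\psi$, constant outside a compact set, such that $v=\psi(\epsilon)$ has standardized coordinates and $\mathrm E(v_i-v_i^\circ)^2\le\gamma^2$. Expanding the off-diagonal parts gives
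$$\mathrm E\{Q(v)-Q(v^\circ)\}^2\le4\gamma^2+o(1).\tag{20}$$
Let $B=\sup|\psi|$. Constants denoted by $C_\gamma$ may depend on $\gamma$ and $\psi$, but not on $L$ or $n$.

*Step 1: a Lipschitz approximation of the quadratic form.* In this proof, let $\lambda=L\sqrt{r/n}$, and let $\bar u_i$ be $u_i$ truncated to $[-\lambda,\lambda]$. For a constant $a\in(0,1]$ chosen below, define
$$G_3(v)=\log\int\exp\Big\{\sum_iv_i\bar u_i\Big\}\,\mathcal N(0,aH)(du).$$
This function is convex, with $|\partial_iG_3|\le\lambda$ and $0\le\partial_i^2G_3\le\lambda^2$. Without the truncation it would equal $a\|Hv\|^2/2$.

Let $\Pi^1_v$ be the corresponding tilted law of $u$, and let $\Pi^0_v=\mathcal N(aHv,aH)$. Write $\mathrm E^1$ and $\mathrm E^0$ for expectation over both $v$ and $u$ under these laws. The density of $\Pi_v^1$ with respect to $\Pi_v^0$ is proportional to $e^{-W}$, where $W=\sum_iv_i(u_i-\bar u_i)$. By Jensen's inequality,
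$$\mathcal K:=\mathrm E\,\mathrm{KL}(\Pi^1_v\|\Pi^0_v)\le\mathrm E^0W-\mathrm E^1W<\infty.$$
For $j=0,1$, put $J_j=\mathrm E^j\sum_i(|u_i|-\lambda/2)_+^2$.

We have $\mathrm E^0u_i^2\le2H_{ii}$ and $\mathrm E^0u_i^4\le C_\gamma H_{ii}^2$. Since $(|x|-\lambda/2)_+^2\le\min(x^2,4x^4/\lambda^2)$, it follows that $J_0\le C_\gamma r\Omega_n(L)$.

Under $\mathrm E^0$, write $u_i=u_i'+aH_{ii}v_i$, with $u_i'$ independent of $v_i$. Replacing $u_i$ by $u_i'$ makes the $i$-th term of $W$ centred. It changes that term by at most $B^2H_{ii}$, and only on the event $\max(|u_i|,|u_i'|)>\lambda$, whose probability is at most $\min(1,4H_{ii}/\lambda^2)$. Hence $\mathrm E^0W\le C_\gamma r\Omega_n(L)$.

Under $\mathrm E^1$, Lemma 7 applies for large $n$. As $\lambda|u_i-\bar u_i|\le(|u_i|-\lambda/2)_+^2$, it gives $|\mathrm E^1W|\le C_1BJ_1$, with an absolute constant $C_1\ge1$.

By the inequality of Talagrand (1996), the squared quadratic Wasserstein distance between $\Pi_v^1$ and $\Pi_v^0$ is at most $2a\,\mathrm{KL}(\Pi_v^1\|\Pi_v^0)$. Hence $J_1\le2J_0+4a\mathcal K$, and so
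$$\mathcal K\le C_\gamma r\Omega_n(L)+4C_1Ba\,\mathcal K .$$
Take $a=1/(8C_1B)$. Then $\mathcal K$ and $J_1$ are at most $C_\gamma r\Omega_n(L)$. Since $\nabla G_3(v)$ is the mean of $\bar u$ under $\Pi_v^1$,
$$\mathrm E\|\nabla G_3(v)-aHv\|^2\le4a\mathcal K+2J_1\le C_\gamma r\Omega_n(L).\tag{21}$$
The Efron-Stein inequality and the bound on second derivatives now give
$$\operatorname{Var}\big(G_3(v)-\tfrac a2\|Hv\|^2\big)\le C_\gamma\Big(r\Omega_n(L)+n\lambda^4+\sum_iH_{ii}^2\Big).$$
The last two terms are $o(r)$. So the function $S=(G_3-\mathrm EG_3(v))/(a\sqrt{r/2})$ satisfies
$$\mathrm E\{S(v)-Q(v)\}^2\le C_\gamma\Omega_n(L)+o(1).\tag{22}$$

*Step 2: the test.* Use the set $\mathcal C(Y)$ with $\gamma$ in place of $\alpha$. Let $T$ be the infimum of $S(\psi((Y-\mu)/s))$ over all $\mu\in\mathcal C(Y)$ and $s>0$ satisfying
$$\Big|\sum_i\chi((Y_i-\mu_i)/s)-n\mathrm E\chi(\epsilon_1)\Big|\le\sqrt{n\log(4/\gamma)/2}+k .\tag{23}$$
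With probability at least $1-\gamma$, the true parameters are admissible for every contamination. In that case
$$T\le S(v)+\varepsilon_n,\qquad\varepsilon_n=\frac{2B\lambda k}{a\sqrt{r/2}}=O(k/\sqrt n)\to0 .$$
Reject when $T>c_n+\varepsilon_n$, where $c_n$ is the $(1-\alpha+\gamma)$-quantile of $S(v)$. This test is regression and scale invariant, and has level $\alpha$ under $k$ outliers for every $n$.

*Step 3: a lower bound for $T$.* Work on the event of Lemma 8, and let $b\in\mathcal B$ approximate $\mu$. Note that $D+k=o(\sqrt n)$. At the two values $s=\exp(\pm C_\gamma/\sqrt n)$, Lemmas 8 and 9 show that the sum in (23) equals $\sum_i\chi(\epsilon_i/s)+o_p(\sqrt n)$, uniformly in $\mu$ and in the contamination. The sum decreases in $s$, and $\mathrm E\chi(\epsilon_1/s)$ has a negative derivative. Hence, for large $C_\gamma$ and outside an event of probability $\gamma+o(1)$, every admissible $s$ has $|\log s|\le C_\gamma/\sqrt n$.

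With $\psi_1(y)=y\psi'(y)$, Taylor's formula then gives
$$\psi((Y-\mu)/s)=\psi(\epsilon-b)-(\log s)\psi_1(\epsilon)+\text{remainder}.$$
The remainder has $\ell_1$ norm at most $C_\gamma(k+D+|\log s|\,\|b\|_1+n\log^2s)=o(\sqrt n)$. Since $\lambda\sqrt n=L\sqrt r$, convexity yields
$$G_3\big(\psi((Y-\mu)/s)\big)-G_3(v)\ge\langle\nabla G_3(v),\psi(\epsilon-b)-v\rangle-\frac{C_\gamma}{\sqrt n}\,|\langle\nabla G_3(v),\psi_1(\epsilon)\rangle|-o(\sqrt r).$$

For the first term, apply Lemma 9 with $\omega_i=\bar u_i/\lambda$, using that $\psi$ is even. Uniformly in $b$, this term is $O_p(\lambda(D+\sqrt{rD}))=o_p(\sqrt r)$.

For the second, $H\boldsymbol 1_n=0$ gives $\mathrm E|\langle Hv,\psi_1(\epsilon)\rangle|\le C_\gamma r$. By (21), the second term therefore has expected size at most $C_\gamma\sqrt{r\Omega_n(L)}+o(\sqrt r)$.

*Step 4: conclusion.* Given $\gamma$, choose $L$ large by (9). By (20), (22) and Steps 2 and 3, for large $n$ the following holds with probability at least $1-C\gamma$, for all contaminations:
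$$|S(v)-Q(v^\circ)|\le3\sqrt\gamma,\qquad|T-Q(v^\circ)|\le3\sqrt\gamma .$$
The standardized chi-square laws, together with their normal limit, form a compact family of continuous laws with unique quantiles. So the limit superior of $|c_n-(\chi^2_{r,\alpha}-r)/\sqrt{2r}|$ tends to zero with $\gamma$, and so does that of the probability of disagreement with (8). Letting $\gamma=\gamma_n\to0$ slowly completes the proof. ∎
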